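# Replicates at random gaps, with minimax rates for graphical models with time-varying latent variables

Claude

*Autonomous unpublished manuscript*

## Summary

Replicates make it possible to learn a graphical model in the presence of latent variables, provided that the latent variables do not change between replicates and that the replicates are otherwise independent. The first condition calls for a short gap between measurements and the second for a long one. We show that both can be dropped if the gap is randomised suitably, and we determine the price. The latent variables follow an arbitrary unknown Markov process with jump rate at most $\nu$. If measurements taken at least $\Delta$ apart are conditionally independent, the minimax error for an edge, over all designs with $N$ measurements, is $N^{-1/2}\exp\{2(\nu\Delta\log N)^{1/2}\}$ up to a power of $\log N$. An explicit design with two replicates per subject attains this nearly parametric rate and extends to high dimensions, whereas two or three replicates on a regular grid lose a power of $N$. If the dependence between measurements decays as $\exp(-\gamma t)$, the graph is identifiable if and only if $\gamma>2\nu$. The minimax error is then $N^{-\theta/2+o(1)}$, where $\theta$ is a harmonic measure determined by $\nu/\gamma$.

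*Some key words*: Dependent replicates; Experimental design; Harmonic measure; Minimax rate; Semiparametric exponential family graphical model; Time-varying confounder.

## 1. Introduction

An investigator who measures each subject twice must decide how long to wait between the measurements. Usually one gap is fixed for the whole study. In this paper, we show that this choice can decide whether a graphical model with latent variables is estimable at all, and we find designs that are optimal in rate.

Latent variables create spurious edges in a conditional independence graph. With one observation per subject, their effect can be removed under low-rank and incoherence conditions (Chandrasekaran et al., 2012; Taeb et al., 2020). Tan et al. (2016) showed that two replicates make such conditions unnecessary in the semiparametric exponential family graphical model of Yang et al. (2018). They assumed that the latent variables are constant within a subject, and that the replicates are independent given the latent variables. They asked whether independence can be relaxed.

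The two assumptions are in conflict. Clinical visits must be well separated for their noise to be independent, and in the meantime an undiagnosed disease can begin or end. At any fixed gap, this leaves a bias that does not vanish as subjects are added. Jin et al. (2020) allow autoregressive replicates and piecewise constant latent effects. Their method estimates the latent path of each subject, and so relies on long series with few changes; their error bounds are for Gaussian variables. Identification results for nonparametric hidden Markov models cover finite state spaces (Alexandrovich et al., 2016) and additive noise (Gassiat et al., 2020), but do not say how accurately a graph can be learned or which design to use.

We let the latent variables follow a Markov jump process whose state space, initial distribution and transition kernel are unrestricted. They may change many times between any two visits. Our estimator uses two replicates per subject and a signed version of the loss function of Tan et al. (2016), and it estimates no feature of the latent process. Theorem 2 shows that, with independent replicates, the changing latent variables cost only a factor $\exp\{2(\nu\Delta\log N)^{1/2}\}$, and that no design improves the constant 2. Theorem 4 also removes independence, and gives the exact threshold for identification and the exact minimax exponent. The lower bounds in both theorems allow any number of replicates per subject.

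Several ingredients have a history. Test-retest correlations have been extrapolated to zero lag in parametric models by Heise (1969) and, with varied gaps, by McArdle & Woodcock (1997). Extrapolation in a noise level appears in Cook & Stefanski (1994) and in quantum error mitigation (Temme et al., 2017), where the same Poisson expansion as ours arises (Endo et al., 2018). Shapiro & Silverman (1960) used irregular sampling to avoid aliasing. Our explicit weights come from a classical type of interpolation formula for entire functions (Boas, 1954). The pairing of linear estimators with two-point lower bounds follows Donoho & Liu (1991), and the use of complex analysis to evaluate the resulting linear program follows Polyanskiy et al. (2017).

## 2. A model for time-varying latent variables

### 2·1. Review of the nuisance-free loss function

Let $P_h$ be the distribution of the observed vector $X\in\mathbb R^p$ when the latent state is $h$. We assume that, for each node $j$,

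$$
P_h(\mathrm dx_j\mid x_{-j})\propto\exp(x_j\beta_j^{*\mathrm T}x_{-j})\,F_{j,h}(\mathrm dx_j), \tag{1}
$$

where $\beta_j^*=(\beta^*_{jk})_{k\ne j}$ and $F_{j,h}$ is an unknown $\sigma$-finite measure. The graph joins $j$ and $k$ when $\beta_{jk}^*\neq0$. The model of Tan et al. (2016) is the case in which $F_{j,h}$ has density $\exp\{x_j\beta_{j,H}^{\mathrm T}h+f_j(x_j)\}$.

Fix $M>0$. For a pair of measurements $(X,X')$, let $Z_j=(X_j-X_j')(X_{-j}-X_{-j}')$, replaced by zero if its largest absolute entry exceeds $M$. We call the pair exact replicates if its distribution is $E\{P_{H(0)}\otimes P_{H(0)}\}$, where $H(0)$ is the latent state at entry to the study. Writing $E^*$ for expectation under this distribution, define

$$
\ell_j^*(\beta)=E^*[\log\{1+\exp(-\beta^{\mathrm T}Z_j)\}].
$$

Apart from the truncation, the following is Proposition 2 of Tan et al. (2016).

**Proposition 1.** *For every $j$, $\nabla\ell_j^*(\beta_j^*)=0$.*

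### 2·2. Graphical models with time-varying latent variables

Subjects are independent and identically distributed, and each has a latent process $\{H(t):t\ge0\}$. Visits to the same subject must be at least $\Delta>0$ apart. Given the latent path, the measurement $X(t)$ at a visit has distribution $P_{H(t)}$. Exact replicates are therefore unavailable.

*Assumption* 1. The latent process is Markov, with transition kernel $\exp\{\nu t(Q-I)\}$ over a time $t$, where $\nu>0$ and $Q$ is a Markov kernel on an arbitrary measurable space.

This covers every time-homogeneous jump process whose rate is at most $\nu$. Stationarity is not required. The state may include any number of constant latent variables, as well as parameters that give each subject its own dynamics.

For a signed measure $\mu$, let $\|\mu\|=\sup_{|g|\le1}|\int g\,\mathrm d\mu|$.

*Assumption* 2. Given the latent path, one of the following holds.

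(a) The measurements are mutually independent. In this case we set $b(t)=0$.

(b) For any two visits $t<t'$, the distribution of $\{X(t),X(t')\}$ is within $b(t'-t)$ in norm of $P_{H(t)}\otimes P_{H(t')}$, where $b(t)=C_0\exp(-\gamma t)$ and $C_0,\gamma>0$.

*Example* 1. Let $X\in\{-1,1\}^2$ and $\chi(x)=(x_1-x_2)/2$. Given a latent sign $S$ and a constant $0\le\sigma<1$, let

$$
P_S(x)=\{1+\sigma S\chi(x)\}/4. \tag{2}
$$

This is an Ising model with one latent variable, and $\beta_{12}^*=-\log(1-\sigma^2)/4$. Suppose that $S$ is uniform and is redrawn at rate $\nu$. Under Assumption 2(a), two measurements at gap $t$ have probability function $\{1+\sigma^2e^{-\nu t}\chi(x)\chi(x')\}/16$. They look like exact replicates from a model with $\sigma^2$ replaced by $\sigma^2e^{-\nu t}$. Hence two replicates at a common gap cannot identify $\beta_{12}^*$, however small $\nu$ is.

### 2·3. From random gaps to a nuisance-free loss function

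A weighted design $w$ is a countable collection of gaps $t_m\ge\Delta$ and real weights $w_m$, with $0<\|w\|=\sum_m|w_m|<\infty$. Each subject is independently assigned an index $m$ with probability $|w_m|/\|w\|$. The subject is measured at times $0$ and $T=t_m$, and receives the weight $W=\|w\|\,\mathrm{sign}(w_m)$.

Let $q_k(t)=e^{-\nu t}(\nu t)^k/k!$, and define

$$
\varepsilon(w)=\sum_{k=0}^\infty\Big|\sum_mw_mq_k(t_m)-1(k=0)\Big|+\sum_m|w_m|\,b(t_m). \tag{3}
$$

The next proposition shows that the weighted pairs imitate exact replicates, uniformly over all latent processes.

**Proposition 2.** *Under Assumptions 1 and 2, every measurable $g$ with $|g|\le1$ satisfies*

$$
\big|E[Wg\{X(0),X(T)\}]-E^*\{g(X,X')\}\big|\le\varepsilon(w).
$$

We need $\varepsilon(w)$ to be small while $\|w\|$ remains moderate. For $B>0$, consider quadratically spaced gaps with weights of alternating sign,

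$$
t_m=\Delta\Big(1+\frac{m^2\pi^2}{B^2}\Big),\qquad w_m=\frac{(-1)^mB\sinh B}{B^2+m^2\pi^2}\qquad(m=0,\pm1,\pm2,\ldots). \tag{4}
$$

**Proposition 3.** *The design (4) has $\|w\|=\cosh B$. If $B\ge8\nu\Delta$, then*

$$
\varepsilon(w)\le\exp\{B-B^2/(8\nu\Delta)\}+b(\Delta)\cosh B.
$$

Thus the standard error grows exponentially in $B$, while the bias due to the latent process decays exponentially in $B^2$.

Let $W_i$ and $Z_{ij}$ be the values of $W$ and $Z_j$ for the $i$th of $n$ subjects. Given $\lambda,\rho>0$, we consider the problem

$$
\underset{\|\beta\|_1\le\rho}{\text{minimise}}\ \{\ell_j(\beta)+\lambda\|\beta\|_1\},\qquad
\ell_j(\beta)=\frac1n\sum_{i=1}^nW_i\log\{1+\exp(-\beta^{\mathrm T}Z_{ij})\}. \tag{5}
$$

Negative weights make (5) nonconvex. As in Loh & Wainwright (2015), our guarantees apply to every stationary point. By this we mean a feasible $\hat\beta$ with a subgradient $\xi$ of $\|\cdot\|_1$ at $\hat\beta$ such that $\{\nabla\ell_j(\hat\beta)+\lambda\xi\}^{\mathrm T}(\beta-\hat\beta)\ge0$ for all feasible $\beta$.

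*Algorithm* 1. Graph estimation from two replicates at a random gap.

1. Assign each subject a gap and a weight from the design $w$.
2. Measure each subject at entry and after the assigned gap.
3. For each node $j$, compute a stationary point $\hat\beta_j$ of (5).

## 3. Theoretical results

### 3·1. Notation

We take $n,p\ge2$ and write $\delta_n=\{\log(np)/n\}^{1/2}$. The smallest eigenvalue of a matrix is denoted by $\Lambda_{\min}$. Positive constants $c$ and $C$ may change from line to line.

### 3·2. Parameter estimation

The next assumption refers only to exact replicates, so it places no further condition on the dynamics.

*Assumption* 3. For every $j$, the vector $\beta_j^*$ has at most $s$ nonzero entries, $\|\beta_j^*\|_1\le\rho$, and $\Lambda_{\min}\{E^*(Z_jZ_j^{\mathrm T})\}\ge\kappa>0$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $C_2=6e^{\rho M}/\kappa$. There is a constant $C_1$, depending only on $M$ and $\rho$, with the following property. If $\lambda\ge C_1\{\|w\|\delta_n+\varepsilon(w)\}$, then with probability at least $1-(np)^{-1}$, for every $j$, every stationary point of (5) satisfies*

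$$
\|\hat\beta_j-\beta_j^*\|_2\le C_2s^{1/2}\lambda,\qquad\|\hat\beta_j-\beta_j^*\|_1\le4C_2s\lambda.
$$

On this event, thresholding at $C_2s^{1/2}\lambda$ recovers the graph whenever all nonzero coefficients exceed twice that level in absolute value. All proofs are in the Supplementary Material.

### 3·3. The minimax rate for independent replicates

For the lower bounds we allow a much larger class of designs. A design of size $N$ specifies any number of subjects and, for each, any set of visit times at least $\Delta$ apart, with at most $N$ visits in total. It may be randomised, independently of the subjects and their measurements.

Consider the models with $p=2$ that satisfy Assumptions 1–3 with $s=1$, $M=4$, $\rho=1$ and $\kappa=2$. The constants $\nu,\Delta,\gamma$ and $C_0$ are fixed. Let $\mathcal R_N$ be the infimum of the numbers $x$ for which some design of size $N$ and some estimator satisfy

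$$
\mathrm{pr}(|\hat\beta_{12}-\beta_{12}^*|>x)\le1/4
$$

in all these models. Our lower bounds use only distributions of the form (2), and extend to any $p$ on appending independent uniform signs.

**Theorem 2.** *Suppose that Assumptions 1, 2(a) and 3 hold.*

*(i) If $\log(1/\delta_n)\ge8\nu\Delta$, use the design (4) with $B=\{8\nu\Delta\log(1/\delta_n)\}^{1/2}$, and let $\lambda=2C_1e^B\delta_n$. With probability at least $1-(np)^{-1}$,*

$$
\max_j\|\hat\beta_j-\beta_j^*\|_2\le2C_1C_2\Big\{\frac{s\log(np)}n\Big\}^{1/2}\exp\{2(\nu\Delta\log n)^{1/2}\}.
$$

*(ii) For all sufficiently large $N$,*

$$
c(\log N)^{-10}\le\frac{\mathcal R_N}{N^{-1/2}\exp\{2(\nu\Delta\log N)^{1/2}\}}\le C(\log N)^{1/2}.
$$

Part (i) is the usual lasso rate multiplied by a factor $n^{o(1)}$. This remains so if $\nu\Delta$, which bounds the expected number of latent changes over the shortest gap, grows as $o(\log n)$. Part (ii) shows that measuring subjects more than twice can gain at most a power of $\log N$.

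*Remark* 1. The design (4) does not involve $\nu$. By Theorem 1 and Proposition 3, the choices $B=(\log n)^{2/3}$ and $\lambda=2C_1e^B\delta_n$ give error $s^{1/2}\delta_n\,n^{o(1)}$ for every fixed $\nu$.

*Remark* 2. The longest gaps in (4) can be avoided. Since $e^{-\nu_0t}q_k(t)$ is $\{\nu/(\nu+\nu_0)\}^k$ times the Poisson probability for rate $\nu+\nu_0$, the damped weights $w_me^{-\nu_0t_m}$ obey the bias bound in Proposition 3 with $\nu$ replaced by $\nu+\nu_0$. Deleting the gaps above $\nu_0^{-1}\log n$ then adds at most $e^B/n$ to the first sum in (3). For fixed $\nu\Delta$, taking $\nu_0=\nu/\log n$ preserves the rate in Theorem 2(i), with follow-up of order $\log^2n$.

Irregular spacing matters. Varying the gap among multiples of $\Delta$ loses a power of $N$.

**Theorem 3.** *Under Assumption 2(a), restrict the designs to those with at most three visits per subject and with gaps that are multiples of $\Delta$. For large $N$, the corresponding minimax error is at least*

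$$
c(\log N)^{-10}N^{-(2/\pi)\arctan\{\exp(-\nu\Delta)\}}.
$$

### 3·4. The minimax rate for dependent replicates

Under Assumption 2(b), short gaps are biased by dependence and long gaps by latent changes. The best compromise is governed by a problem in the complex plane. The disc

$$
D=\{z\in\mathbb C:|z-\nu|\le\nu\}
$$

contains the spectrum of $\nu(I-Q)$, and hence the possible decay rates of the latent process. The decay rates of the residual dependence lie in the half-plane $\{\mathrm{Re}\,z\ge\gamma\}$. These two sets are disjoint precisely when $\gamma>2\nu$.

In that case, let $\omega(z)$ be the probability that planar Brownian motion started at $z$ reaches $\{\mathrm{Re}\,z\le0\}$ before $D\cup\{\mathrm{Re}\,z\ge\gamma\}$, and define

$$
\theta=\max_{2\nu\le x\le\gamma}\omega(x). \tag{6}
$$

By scaling, $\theta$ depends only on $\nu/\gamma$.

**Theorem 4.** *Suppose that Assumptions 1, 2(b) and 3 hold.*

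*(i) If $\gamma\le2\nu$, there are two models, one with an edge and one without, under which the data have the same distribution for every design.*

*(ii) If $\gamma>2\nu$, then $\mathcal R_N=N^{-\theta/2+o(1)}$. Moreover, as $\delta_n\to0$, there are weighted designs and values of $\lambda$ for which Algorithm 1 satisfies*

$$
\max_j\|\hat\beta_j-\beta_j^*\|_2\le s^{1/2}\delta_n^{\theta-o(1)}
$$

*with probability at least $1-(np)^{-1}$.*

*(iii) If $\gamma>2\nu$, then $\theta>0$ and $1-(8\nu/\gamma)^{1/2}\le\theta\le1-(2\nu/\gamma)^{1/2}$.*

The two time scales therefore need not be far apart: any ratio above two gives a polynomial rate. The design in part (ii) is any approximate minimiser of the convex criterion $\|w\|\delta_n+\varepsilon(w)$. When $\gamma>8\nu$, there is also an explicit choice. By Proposition 3, the design of Theorem 2(i), with $\Delta$ replaced by $\gamma^{-1}\log(1/\delta_n)$, attains the exponent $1-(8\nu/\gamma)^{1/2}$.

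## 4. Discussion

Propositions 2 and 3 make no use of the graphical model (1). Any bounded estimating equation that is unbiased for two exact replicates can be transferred in the same way to time-varying confounders.

Some structure on the latent dynamics is unavoidable. If the sign in Example 1 were redrawn at intervals of exactly $\Delta$, all measurements would be independent and uniform, whatever the value of $\sigma$. The correction also has a real cost in variance. When $\nu\Delta=0{\cdot}1$, the common gap $\Delta$ has $\varepsilon(w)\approx0{\cdot}19$ under Assumption 2(a). The design (4) with $B=3$ has $\varepsilon(w)<3\times10^{-4}$, but $\|w\|\approx10$. The method is thus suited to large cohorts, in which bias dominates.

We have not treated tests for single edges, or designs that schedule visits in response to earlier measurements. Assumption 2(b) constrains only pairs of visits, and the lower bound in Theorem 4 uses this freedom when a subject has four or more visits. We do not know whether such designs can do better under a stronger mixing condition.

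# Supplementary material

## S1. List of notation

Let $\tau=\nu\Delta$ and $L=\log N$, and put $\Delta'=(1-1/L)\Delta$ and $\tau'=\nu\Delta'$. For a real sequence $a=(a_0,a_1,\ldots)$, let

$$
\varphi_a(t)=\sum_ka_kq_k(t),
$$

so that $\varphi_a(0)=a_0$. For a set $\mathcal T\subset[0,\infty)$ and a positive function $u$ on $\mathcal T$, define

$$
V(\mathcal T,u)=\inf_w\Big\{\sum_k\Big|\sum_mw_mq_k(t_m)-1(k=0)\Big|+\sum_m|w_m|u(t_m)\Big\}, \tag{S1}
$$

where the infimum is over finite collections of points $t_m\in\mathcal T$ and real weights $w_m$.

We use the two-constants theorem (Ransford, 1995, § 4.3) in the following form. Let $f$ be bounded and analytic on a domain with nonpolar complement, and continuous up to its boundary. Suppose that $|f|\le m_1$ on a Borel part of the boundary and $|f|\le m_2$ on the rest. Then $|f(z)|\le m_1^{\varpi}m_2^{1-\varpi}$, where $\varpi$ is the probability that Brownian motion from $z$ exits through the first part.

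## S2. Proof of the results in § 2

### S2·1. Proof of Proposition 1

Condition on $H(0)=h$, $X_{-j}$ and $X'_{-j}$, and let $z=(x_j-x'_j)(X_{-j}-X'_{-j})$. With respect to $F_{j,h}\otimes F_{j,h}$, the density of $(X_j,X_j')$ is a symmetric function of $(x_j,x_j')$ multiplied by $\exp(\beta_j^{*\mathrm T}z/2)$. The score multiplied by this last factor is

$$
-\frac{z\,1(\|z\|_\infty\le M)}{2\cosh(\beta_j^{*\mathrm T}z/2)},
$$

which changes sign when $x_j$ and $x_j'$ are exchanged. The score is bounded, so its mean is zero. □

### S2·2. Proof of Proposition 2

Let $G(h,h')=\int g\,\mathrm d(P_h\otimes P_{h'})$ and

$$
a_k=E\Big[\int G\{H(0),h'\}\,Q^k\{H(0),\mathrm dh'\}\Big].
$$

Then $|a_k|\le1$ and $a_0=E^*\{g(X,X')\}$. Assumption 1 gives $E[G\{H(0),H(t)\}]=\varphi_a(t)$. By Assumption 2, this differs from $E[g\{X(0),X(t)\}]$ by at most $b(t)$. Since

$$
E[Wg\{X(0),X(T)\}]=\sum_mw_mE[g\{X(0),X(t_m)\}],
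$$

the result follows from (3). □

### S2·3. Proof of Proposition 3

The identity $\sum_{m\in\mathbb Z}(B^2+m^2\pi^2)^{-1}=B^{-1}\coth B$ gives $\|w\|=\cosh B$, and bounds the second sum in (3) by $b(\Delta)\cosh B$. The first sum in (3) is the supremum of $|\sum_mw_m\varphi_a(t_m)-a_0|$ over sequences with $|a_k|\le1$. Fix such a sequence.

The function $\varphi_a$ is entire, with $|\varphi_a(t)|\le\exp\{\nu(|t|-\mathrm{Re}\,t)\}$. Hence $f(z)=\varphi_a\{\Delta(1+z^2)\}$ is entire and satisfies

$$
f(\pm\mathrm i)=a_0,\qquad f(m\pi/B)=\varphi_a(t_m),\qquad|f(x+\mathrm iy)|\le\exp(2\tau y^2).
$$

The function

$$
\frac{f(z)\sinh B}{(1+z^2)\sin(Bz)}
$$

has residue $w_m\varphi_a(t_m)$ at $m\pi/B$ and residue $-a_0/2$ at each of $\pm\mathrm i$.

Let $y=B/(4\tau)\ge2$, and integrate around the rectangle with vertices $\pm(m+1/2)\pi/B\pm\mathrm iy$. On the vertical sides $|\sin(Bz)|\ge1$, so their contribution vanishes as $m\to\infty$. On the horizontal sides, $|\sin(Bz)|\ge\sinh(By)$ and $|1+z^2|\ge x^2+y^2-1$. Therefore

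$$
\Big|\sum_mw_m\varphi_a(t_m)-a_0\Big|\le\frac{e^{2\tau y^2}\sinh B}{\pi\sinh(By)}\int_{-\infty}^\infty\frac{\mathrm dx}{x^2+y^2-1}\le\exp(2\tau y^2+B-By).
$$

The last exponent equals $B-B^2/(8\tau)$. □

## S3. Proof of Theorem 1

For $k\ne j$, let

$$
U_{jk}=\sup_{\|\beta\|_1\le\rho}|\nabla_k\ell_j(\beta)-E\{\nabla_k\ell_j(\beta)\}|.
$$

The summands of $\nabla_k\ell_j$ are $-W_iZ_{ijk}/\{1+\exp(\beta^{\mathrm T}Z_{ij})\}$, and are bounded by $\|w\|M$. The function $(1+e^x)^{-1}-1/2$ vanishes at zero and has Lipschitz constant $1/4$. Symmetrisation and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) give

$$
E(U_{jk})\le\|w\|Mn^{-1/2}\big[1/2+\rho M\{2\log(2p)\}^{1/2}\big].
$$

By the bounded differences inequality, $U_{jk}$ exceeds its mean by more than $6^{1/2}\|w\|M\delta_n$ with probability at most $(np)^{-3}$. Proposition 2 gives $|E\{\nabla_k\ell_j(\beta)\}-\nabla_k\ell_j^*(\beta)|\le M\varepsilon(w)$. For a suitable $C_1$, a union bound shows that, with probability at least $1-(np)^{-1}$,

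$$
\max_j\sup_{\|\beta\|_1\le\rho}\|\nabla\ell_j(\beta)-\nabla\ell_j^*(\beta)\|_\infty\le\lambda/2. \tag{S2}
$$

On the feasible set $|\beta^{\mathrm T}Z_j|\le\rho M$, so the Hessian of $\ell_j^*$ has smallest eigenvalue at least $\kappa'=\kappa e^{-\rho M}/4$. Let $d=\hat\beta_j-\beta_j^*$, and let $\mathcal S$ be the support of $\beta_j^*$. Stationarity implies that

$$
\nabla\ell_j(\hat\beta_j)^{\mathrm T}d\le\lambda(\|\beta_j^*\|_1-\|\hat\beta_j\|_1)\le\lambda(\|d_{\mathcal S}\|_1-\|d_{\mathcal S^{\mathrm c}}\|_1).
$$

Combining this with Proposition 1 and (S2), we obtain

$$
\kappa'\|d\|_2^2\le\nabla\ell_j^*(\hat\beta_j)^{\mathrm T}d\le\frac{3\lambda}2\|d_{\mathcal S}\|_1-\frac\lambda2\|d_{\mathcal S^{\mathrm c}}\|_1.
$$

Thus $\|d\|_2\le3s^{1/2}\lambda/(2\kappa')$ and $\|d\|_1\le4\|d_{\mathcal S}\|_1\le4s^{1/2}\|d\|_2$. □

## S4. Proof of Theorems 2–4

### S4·1. Some technical lemmas

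The following lemmas are proved in § S5. The first gives the dual of the design problem, and the second evaluates it.

**Lemma S1.** *We have*

$$
V(\mathcal T,u)=\max\{a_0:\ |a_k|\le1\text{ for all }k,\ |\varphi_a(t)|\le u(t)\text{ for all }t\in\mathcal T\}.
$$

**Lemma S2.** *Fix $\gamma>2\nu$, $t_0\ge0$ and $C_*>0$, and let $u(t)=\delta+C_*e^{-\gamma t}$. Then $V\{[t_0,\infty),u\}=\delta^{\theta+o(1)}$ as $\delta\to0$.*

The third lemma turns a sequence $a$ into two models that no design can distinguish.

**Lemma S3.** *Let $a_0>0$ and $|a_k|\le k+1$ for all $k$. Put $\psi(t)=\varphi_a\{(1-1/L)t\}$ and $\Psi=\sup_{t\ge0}|\psi(t)|$, and let $0<\zeta\le1$. Consider any of the following cases.*

*(i) Assumption 2(a) is in force, $\zeta|\psi(t)|\le N^{-1/2}$ for $t\ge\Delta$, and $\zeta^2\Psi\le N^{-1/2}$.*

*(ii) The setting is that of Theorem 3, $\zeta=1$, and $|\psi(m\Delta)|\le N^{-1/2}$ for $m=1,2,\ldots$.*

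*(iii) Assumption 2(b) is in force, $\zeta=1$, $\Psi\le1$, and $|\psi(t)|\le2N^{-1/2}+3e^{-\gamma t}$ for $t\ge\Delta$.*

*Then, for $N\ge N_0$, the minimax error is at least $c\zeta a_0L^{-10}$. The constants $c$ and $N_0$ depend only on $\nu$, $\Delta$ and $C_0$.*

### S4·2. Proof of Theorem 2

The choice of $B$ in part (i) satisfies $B\ge8\tau$, so Proposition 3 gives $\|w\|\delta_n+\varepsilon(w)\le2e^B\delta_n$. Since $B\le2(\tau\log n)^{1/2}$, part (i) follows from Theorem 1. Taking $p=2$ and $n=\lfloor N/2\rfloor$ gives the upper bound in part (ii).

For the lower bound, now let $B>0$ solve $B+B^2/(8\tau')=L/2$. Then

$$
B\ge2(\tau'L)^{1/2}-4\tau'\ge2(\tau L)^{1/2}-C.
$$

Put $\delta_0=\exp\{-B^2/(8\tau')-2\tau'\}/3$, and define $a$ by the Taylor expansion of an entire function,

$$
\delta_0e^x\cos\{B(x/\tau'-1)^{1/2}\}=\sum_ka_kx^k/k!. \tag{S3}
$$

For complex $x$, let $y=|\mathrm{Im}(x/\tau'-1)^{1/2}|$. Then $2\tau'y^2\le|x|-\mathrm{Re}\,x+2\tau'$ and $By\le B^2/(8\tau')+2\tau'y^2$. The left side of (S3) therefore has modulus at most $e^{|x|}/3$. Cauchy's estimate on $|x|=k$ gives $|a_k|\le k!e^kk^{-k}/3\le k+1$ for $k\ge1$, and also $a_0\le1/3$.

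For this sequence, $\psi(t)=\delta_0\cos\{B(t/\Delta-1)^{1/2}\}$. Hence $|\psi(t)|\le\delta_0$ for $t\ge\Delta$, and $\Psi=a_0=\delta_0\cosh B$. With $\zeta=e^{-B}$ we have $\zeta\delta_0=N^{-1/2}e^{-2\tau'}/3$, so case (i) of Lemma S3 applies. Since $\zeta a_0\ge cN^{-1/2}e^B$, the result follows. □

### S4·3. Proof of Theorem 3

Take $\mathcal T=\{\Delta',2\Delta',\ldots\}$ and $u(t)=\delta=N^{-1/2}$ in (S1). Let weights $w_m$ at the points $m\Delta'$ have objective value $v$, and put $F(z)=1-\sum_{m\ge1}w_mz^m$. Then $F(0)=1$ and $|F|\le1+v/\delta$ on the unit disc.

If $z=\exp\{-\tau'(1-x)\}$ with $x\in[-1,1]$, then $z^m=\sum_kq_k(m\Delta')x^k$. Hence $|F|\le v$ on the slit $[e^{-2\tau'},1]$. Brownian motion from zero reaches the unit circle before the slit $[r,1]$ with probability $(4/\pi)\arctan(r^{1/2})$ (Garnett & Marshall, 2005, Ch. III). With $\theta'=(4/\pi)\arctan(e^{-\tau'})$, the two-constants theorem gives

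$$
1\le v^{1-\theta'}(1+v/\delta)^{\theta'}.
$$

For large $N$ this excludes $v\le\delta$, and then it implies $v\ge\delta^{\theta'}/2$. Lemma S1 supplies a sequence with $a_0\ge\delta^{\theta'}/2$ to which case (ii) of Lemma S3 applies. Replacing $\tau'$ by $\tau$ changes $\theta'$ by $O(1/L)$, and so changes the bound by a constant factor. □

### S4·4. Proof of Theorem 4

*Part (i).* In the first model, use (2) with $\sigma^2=\min(C_0,1/4)$, with conditionally independent measurements, and with a uniform sign $S(t)$ that flips at rate $\nu$. This model has an edge. Each measurement is uniform, and a pair at gap $t$ is within $\sigma^2e^{-2\nu t}\le C_0e^{-\gamma t}$ of a product of uniform distributions. The same observed process therefore satisfies Assumption 2(b) in a second model, which has a single latent state and $\beta_{12}^*=0$.

*Part (ii).* With $\mathcal T=[\Delta,\infty)$ and $u(t)=\delta_n+C_0e^{-\gamma t}$, the objective in (S1) is $\|w\|\delta_n+\varepsilon(w)$. The upper bounds follow from Lemma S2 and Theorem 1.

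For the lower bound, let $\delta=N^{-1/2}$. Lemmas S1 and S2 give a sequence with $|a_k|\le1$, $a_0=\delta^{\theta+o(1)}$ and $|\varphi_a(t)|\le\delta+e^{-\gamma t}$ for all $t\ge0$. The quantity $\exp\{-\gamma t(1-1/L)\}$ is at most $3e^{-\gamma t}$ when $\gamma t\le L$. Otherwise it is at most $e/N$, which is below $\delta$ for large $N$. Case (iii) of Lemma S3 now gives $\mathcal R_N\ge N^{-\theta/2+o(1)}$.

*Part (iii).* The function $\omega$ is positive and harmonic in $\{0<\mathrm{Re}\,z<\gamma\}\setminus D$. In this domain, $h_1(z)=\mathrm{Re}\,z/\gamma$ and $h_2(z)=\mathrm{Re}(2\nu/z)$ are harmonic with values in $[0,1]$. Away from the origin, both vanish on the imaginary axis, $h_1=1$ on the right boundary, and $h_2=1$ on $\partial D$. The maximum principle for bounded harmonic functions gives

$$
1-h_1-h_2\le\omega\le\min(1-h_1,1-h_2).
$$

On the interval $[2\nu,\gamma]$, both bounds are largest at $x=(2\nu\gamma)^{1/2}$. □

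## S5. Proof of the lemmas in § S4

### S5·1. Proof of Lemma S1

By the triangle inequality, every feasible $a_0$ is at most $V(\mathcal T,u)$. For the converse, write $q(t)=\{q_k(t)\}_{k\ge0}$, and define a seminorm on the summable sequences by

$$
\mathcal N(x)=\inf_w\Big\{\Big\|x-\sum_mw_mq(t_m)\Big\|_1+\sum_m|w_m|u(t_m)\Big\}.
$$

Then $\mathcal N\{q(0)\}=V(\mathcal T,u)$, $\mathcal N(x)\le\|x\|_1$, and $\mathcal N\{q(t)\}\le u(t)$ for $t\in\mathcal T$. The Hahn–Banach theorem gives a linear functional that is bounded in absolute value by $\mathcal N$ and equals $V(\mathcal T,u)$ at $q(0)$. It has the form $x\mapsto\sum_ka_kx_k$ for a feasible sequence $a$. □

### S5·2. Proof of Lemma S2

*Perturbed boundaries.* For small real $\eta$, let $\omega_\eta(z)$ be the probability that Brownian motion from $z$ reaches $\{\mathrm{Re}\,z\le-2\eta\}$ before

$$
D_\eta=\{|z-\nu|\le\nu+\eta\}\cup\{\mathrm{Re}\,z\ge\gamma-\eta\}.
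$$

This probability is monotone in $\eta$, and $\omega_0=\omega$. A path from $z\ne0$ almost surely avoids the origin. At $\eta=0$, it therefore first meets just one of the three closed sets, and it enters the interior of that set before meeting another. Hence $\omega_\eta(z)\to\omega(z)$ as $\eta\to0$ from either side. On any compact set that omits the origin, these functions are continuous for small $|\eta|$, so the convergence is uniform by Dini's theorem.

*A contour on which $\omega\ge\theta$.* Let $x^*\in(2\nu,\gamma)$ attain the maximum in (6). For $y>0$, let $z'$ be the reflection of $z$ in the line $\mathrm{Im}\,z=y/2$. If $z$ lies above this line and $z'\notin D$, then $z\notin D$. Thus $\omega(z)-\omega(z')$ is bounded and harmonic on

$$
\{z:0<\mathrm{Re}\,z<\gamma,\ \mathrm{Im}\,z>y/2,\ z'\notin D\}.
$$

Its boundary values are nonnegative, except possibly at the single point where $z'=0$. It is therefore nonnegative, and $\omega(x^*+\mathrm iy)\ge\omega(x^*)=\theta$. By symmetry, the same holds for $y<0$.

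As $|y|\to\infty$, $\omega(x+\mathrm iy)\to1-x/\gamma$ uniformly in $x\in[0,\gamma]$, and $1-x^*/\gamma>\theta$. For large $y$, the rectangle $\Gamma$ with vertices $-\nu\pm\mathrm iy$ and $x^*\pm\mathrm iy$ thus surrounds $D$ and has $\omega\ge\theta$ at all its points.

*Upper bound.* Let $a$ be feasible in Lemma S1. Since $|\varphi_a|\le1$ on $[0,t_0]$, we can write $\varphi_a=\varphi_1+\varphi_2$ on $[0,\infty)$, with $|\varphi_1(t)|\le Ce^{-\gamma t}$ and $|\varphi_2(t)|\le\delta$. For $\mathrm{Re}\,z<0$,

$$
\Phi(z)=\int_0^\infty e^{zt}\varphi_a(t)\,\mathrm dt=\sum_k\frac{a_k\nu^k}{(\nu-z)^{k+1}}.
$$

The series extends $\Phi$ analytically to the complement of $D$, with $|\Phi(z)|\le(|z-\nu|-\nu)^{-1}$. The corresponding transform $\Phi_1$ of $\varphi_1$ is analytic for $\mathrm{Re}\,z<\gamma$, with $|\Phi_1(z)|\le C/(\gamma-\mathrm{Re}\,z)$.

Fix a small $\eta>0$. The difference $\Phi_2=\Phi-\Phi_1$ is bounded by $C/\eta$ outside $D_\eta$. On $\{\mathrm{Re}\,z\le-2\eta\}$ it is the transform of $\varphi_2$, and is bounded by $\delta/(2\eta)$. The two-constants theorem yields $|\Phi_2(z)|\le C_\eta\delta^{\omega_\eta(z)}$ on $\Gamma$. Because $\Phi_1$ is analytic inside $\Gamma$,

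$$
|a_0|=\frac1{2\pi}\Big|\oint_\Gamma\Phi(z)\,\mathrm dz\Big|=\frac1{2\pi}\Big|\oint_\Gamma\Phi_2(z)\,\mathrm dz\Big|\le C_\eta\,\delta^{\min_\Gamma\omega_\eta}.
$$

Letting $\delta\to0$ and then $\eta\downarrow0$ shows that $V\le\delta^{\theta+o(1)}$.

*Lower bound.* Let $w$ have objective value $v$ in (S1), and put $G(z)=\sum_mw_me^{-zt_m}$. Since $e^{-zt}=\sum_kq_k(t)(1-z/\nu)^k$, we have

$$
|G-1|\le v\ \text{ on }D,\qquad|G|\le v/C_*\ \text{ for }\mathrm{Re}\,z\ge\gamma,\qquad|G|\le v/\delta\ \text{ for }\mathrm{Re}\,z\ge0.
$$

Fix a small $\eta<0$. Cauchy's estimate gives $|G'|\le C_\eta v$ on $D_\eta$, and $|G'|\le C_\eta v/\delta$ for $\mathrm{Re}\,z\ge-2\eta$. By the two-constants theorem, $|G'(x)|\le C_\eta v\delta^{-\omega_\eta(x)}$ for $x\in[\nu,2\gamma]$. Consequently,

$$
1-v-v/C_*\le|G(\nu)-G(2\gamma)|\le C_\eta v\,\delta^{-\max_{[\nu,2\gamma]}\omega_\eta}.
$$

The maximum tends to $\theta$ as $\eta\uparrow0$, so $V\ge\delta^{\theta+o(1)}$. □

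### S5·3. Proof of Lemma S3

*Two models.* Define

$$
K=\lceil20L^2\rceil,\quad\bar m=1+\frac{2L^2}\tau,\quad\sigma_0^2=\frac\zeta{(12\bar m)^2},\quad\alpha=\frac{\sigma_0^2}{K^3},\quad\sigma_1^2=\sigma_0^2+\alpha a_0.
$$

Then $\sigma_1^2\le2\sigma_0^2$ and $\alpha\ge c\zeta L^{-10}$.

The latent state consists of a sequence of signs $(S_0,S_1,\ldots)$ and a counter $J$. At rate $\nu(1-1/L)$, the counter increases by one. At time zero, and thereafter at rate $\nu/L$, a reset occurs: the counter returns to zero and a fresh sequence is drawn. This process satisfies Assumption 1.

In model 0 the signs are independent and uniform. In model 1, the first $K$ signs have density

$$
1+\frac\alpha{\sigma_1^2}\sum_{0\le k<l<K}a_{l-k}S_kS_l
$$

with respect to the uniform distribution, and the others are independent and uniform. This density is at least $1/2$.

In model $v\in\{0,1\}$, measurements are conditionally independent with distribution (2), taking $\sigma=\sigma_v$ and $S=S_J$. Assumption 3 holds because $|Z_j|\le4$ and $E^*(Z_j^2)=4-2\sigma_v^2$. The two values of $\beta_{12}^*$ differ by at least $\alpha a_0/4$. It suffices to show that the total variation distance between the two distributions of the data tends to zero, uniformly over designs.

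*Reduction to blocks.* Condition on the design and on all reset times, whose joint distribution is the same in both models. Except on an event of probability at most $N\exp(-2L)=1/N$, every visit occurs within $2L^2/\nu$ of the latest reset. We work outside this event. The visits to one subject between successive resets form a block. There are at most $N$ nonempty blocks, they are independent, and each has at most $\bar m$ visits.

Consider a block with visits $t_1<\cdots<t_m$, timed from its reset. Let $\chi_r$ be the value of $\chi$ at the $r$th measurement, and put $\chi_A=\prod_{r\in A}\chi_r$. With respect to the uniform distribution, the block has density

$$
f_v=\sum_{A\subset\{1,\ldots,m\}}\mu_v(A)\chi_A,\qquad\mu_v(A)=\sigma_v^{|A|}E_v\Big\{\prod_{r\in A}S_{J(t_r)}\Big\}.
$$

In particular, $f_1\ge(1-\sigma_1)^m\ge1/2$.

*Comparison of the coefficients.* Let $O$ be the set of values that occur an odd number of times among $J(t_r)$, $r\in A$. Averaging over the signs gives

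$$
\mu_1(A)-\mu_0(A)=(\sigma_1^{|A|}-\sigma_0^{|A|})\,\mathrm{pr}(O=\emptyset)+\alpha\sigma_1^{|A|-2}\sum_{k<l<K}a_{l-k}\,\mathrm{pr}(O=\{k,l\}). \tag{S4}
$$

This vanishes when $|A|$ is odd or zero. The variable $J(t_m)$ is Poisson with mean at most $2L^2$. Removing the restriction $l<K$ therefore changes the last sum by at most

$$
E[\{J(t_m)+1\}1\{J(t_m)\ge K\}]\le e^{-K}E\{e^{2J(t_m)}\}\le e^{-7L^2}\le1/N.
$$

If $A=\{r,r'\}$ with $r<r'$, the first term in (S4) supplies the term of index zero in the Poisson expansion. Thus

$$
|\mu_1(A)-\mu_0(A)-\alpha\psi(t_{r'}-t_r)|\le\alpha/N. \tag{S5}
$$

For $|A|\ge4$, split the unrestricted sum according to which of the $|A|-1$ increments of $J$ between successive visits in $A$ are nonzero. This pattern determines whether $|O|=2$. If so, $l-k$ is the sum of a specified set $I$ of the nonzero increments.

For each increment in $I$, write the indicator that it is nonzero as one minus the indicator that it is zero. The increments are independent Poisson variables. The contribution of the pattern is therefore a signed sum of $2^{|I|}$ terms, each of which is a probability multiplied by a value of $\psi$ on $[0,\infty)$. Summing over patterns bounds the unrestricted sum by $3^{|A|-1}\Psi$.

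Also, $\sigma_1^{|A|}-\sigma_0^{|A|}\le|A|\sigma_1^{|A|-2}\alpha a_0/2$ and $a_0\le\Psi$. There are at most $\bar m^k$ sets of size $k$, and $3\bar m\sigma_1<1/2$. Hence

$$
\sum_{|A|\ge4}|\mu_1(A)-\mu_0(A)|\le\frac{\alpha(\Psi+1/N)}{\sigma_1^2}\sum_{k\ge4}(3\bar m\sigma_1)^k\le\frac{C\zeta^2(\Psi+1/N)}{K^3}. \tag{S6}
$$

*Cases (i) and (ii).* We have $\alpha\bar m^2\le\zeta/K^3$. In case (i), (S5) and (S6) give

$$
\sup|f_1-f_0|\le CK^{-3}N^{-1/2}. \tag{S7}
$$

In case (ii) there are no sets with $|A|\ge4$, and (S5) alone gives (S7).

*Case (iii).* For $t\ge\Delta$, write $\psi=\psi_1+\psi_2$ with $|\psi_1(t)|\le3e^{-\gamma t}$ and $|\psi_2(t)|\le2N^{-1/2}$. We alter model 0 by making its measurements dependent. Given the latent path, which determines the reset times, let the visits within $2L^2/\nu$ of their reset have block density

$$
\prod_r\{1+\sigma_0S_{J(t_r)}\chi_r\}+\alpha\sum_{r<r'}\psi_1(t_{r'}-t_r)\chi_r\chi_{r'}+\sum_{|A|\ge4}\{\mu_1(A)-\mu_0(A)\}\chi_A.
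$$

Different blocks, and any later visits, remain conditionally independent.

The product is at least $11/12$. The added terms have mean zero and, by (S6), are $O(K^{-3})$, so this is a density for large $N$. Since each $\chi_r$ has mean zero, the specification is consistent under deletion of visits, and the conditional distribution of each single measurement is unchanged. The conditional distribution of a pair at gap $t$ changes by at most $3\alpha e^{-\gamma t}$. Assumption 2(b) therefore holds for large $N$.

After averaging over the latent path, the coefficients with $|A|\ge4$ agree exactly with those of model 1. By (S5), those with $|A|=2$ differ by at most $3\alpha N^{-1/2}$. Thus (S7) holds for the altered model as well.

*Conclusion.* By (S7) and $f_1\ge1/2$, the Kullback–Leibler divergence of $f_0$ from $f_1$ is at most $CK^{-6}/N$ in each block. Summing over blocks and applying Pinsker's inequality bounds the total variation distance by $CK^{-3}+1/N$, which tends to zero. No estimator can then have error below $\alpha a_0/8$ with probability at least $3/4$ in both models. The minimax error is therefore at least $\alpha a_0/8\ge c\zeta a_0L^{-10}$. □
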